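# Optimal adaptive searches for discovering and mapping the phases of systems with smooth free energies

Claude

*Autonomous unpublished manuscript*

## Abstract

The phase diagram of a self-organizing system is usually assembled from queries, each of which only names the structure that forms at one point of a parameter space. We determine how many queries are needed when that structure minimizes one of $k$ unknown free energies, with $s\ge2$ bounded derivatives in $d\ge2$ parameters. The answer depends on an integer $0\le r\le d$ such that any $r+1$ or fewer nearly coexisting phases have uniformly affinely independent gradients. The case $r=0$ imposes no condition, and $r=d$ is generic. Discovering every phase that somewhere lies more than $t$ below all others takes $\Theta(t^{-(d-r)/2})$ queries if $r<d$, and $\Theta(\log(1/t))$ queries if $r=d$. Mapping the space to free-energy error $t$ takes $\Theta(t^{-(d-1)/s}+t^{-(d-r)/2})$ queries. A non-adaptive design needs order $t^{-d}$ queries for either task. Our searches are deterministic, run in batches, and tolerate metastable answers within a small multiple of $t$ of the minimum. The parameters of the class are fixed and known, and queries are allowed in a margin around the mapped region. The lower bounds assume a small independence constant and $k\ge r+2$, or $k\ge d+2$ for non-adaptive designs.

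*Keywords:* phase diagrams, active learning, adaptive mesh refinement, query complexity

## 1. Introduction

Small changes to the interactions in a self-assembling system can change the structure it forms, and some structures occupy very little of the parameter space. Engel and Trebin [1], for example, ran thousands of simulations on a grid to chart the crystals and quasicrystals of one pair potential. When each simulation is expensive, an investigator needs to know where to place the next one, and when it is safe to conclude that no phase has been missed.

Phillips [2] proposed placing queries by adaptive mesh refinement and proved that they eventually fill the space densely. In the numerical tests of that work, a phase on a boundary was found before an island ten times its size. This suggested that the cost of finding a phase depends on how many neighbors it has. Uncertainty sampling and Gaussian process methods have since been applied to the same task [3, 4], and quantum phase diagrams can be certified from data on a grid [5].

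Here we find the optimal number of queries for diagrams produced by competing smooth free energies. The phases may be curved, disconnected, and arbitrarily small or thin. We show that the cost is governed by the number of known phases that must meet at a place where a new one can hide. Table 1 gives the result in the plane. In a generic diagram, all phases of advantage greater than $t$ can be found with logarithmically many queries, although mapping their boundaries takes polynomially many.

**Table 1.** Optimal orders of the number of queries for $d=2$, under the hypotheses of Theorems 2.2–2.4.

| Condition | A small phase can hide | Discovery | Mapping |
|---|---|---|---|
| none ($r=0$) | anywhere, as an island | $t^{-1}$ | $t^{-1}$ |
| first-order transitions ($r=1$) | along a boundary | $t^{-1/2}$ | $t^{-1/2}$ |
| generic ($r=2$) | only at a triple point | $\log(1/t)$ | $t^{-1/s}$ |
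| non-adaptive design, any $r$ | | $t^{-2}$ | $t^{-2}$ |

This problem differs from those with known query bounds. For one smooth boundary between two known classes, the exponent $(d-1)/s$ is established [6, 7], but there is no phase to discover. The algorithm of [8] for piecewise constant functions assumes that there are no cusps. Level set methods [9] observe function values, which we never see.

Affine energies give convex phases. Goldberg and Marmolejo-Cossío [10] learn convex partitions in fixed dimension with polylogarithmically many queries, and we borrow their use of the convex hulls of equally labeled queries. Testing the vertices of an affine diagram for hidden regions is familiar from Stackelberg games [11]. A polylogarithmic search for a common point of three convex sets covering a triangle appears in [12]. To our knowledge, no earlier work gives the rates above for curved diagrams observed only through labels.

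In Section 2 we give the model, state the results, and outline the search. In Section 3 we prove the upper bounds. In Section 4 we construct examples showing that they are optimal. Section 5 concludes.

## 2. An Adaptive Search

We begin with our assumptions. The region to be mapped is $\Omega=[-1,1]^d$, and queries may be placed anywhere in $2\Omega$. Norms are Euclidean and $B(x,\rho)$ is a closed ball. A *$\delta$-net* of a set is a subset within distance $\delta$ of all its points.

### 2.1. Free Energies and Queries

The system is an unknown family $f=(f_1,\dots,f_k)$ of $C^s$ functions on $2\Omega$, where $s\ge2$ is an integer. Their derivatives of orders $1,\dots,s$ have operator norm at most 1. Let
$$S_f(x,u)=\{i: f_i(x)\le \min_j f_j(x)+u\}.$$
A query at $x$ returns an arbitrary label in $S_f(x,\eta)$. The tolerance $\eta$ allows for unequilibrated or ambiguous outcomes near a boundary.

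The *advantage* of phase $i$ is $\max_{x\in\Omega}\,[\min_{j\ne i}f_j(x)-f_i(x)]$. A phase is *discovered* when a query returns its label. A *map* $\mu$ assigns labels to points. It has *error at most $u$* if $\mu(x)\in S_f(x,u)$ throughout its domain.

We will use two consequences of the derivative bounds. For any difference $g=f_i-f_j$,
$$S_f(y,u)\subseteq S_f(x,u+2|x-y|),\tag{1}$$
$$|g(y)-g(x)-\nabla g(x)\cdot(y-x)|\le|y-x|^2.\tag{2}$$

### 2.2. Transversality

**Definition 2.1.** Let $0\le r\le d$ and $0<\gamma\le1$. The family $f$ is *$r$-transversal* if, for every $x\in2\Omega$ and every $S\subseteq S_f(x,\gamma)$ with $|S|\le r+1$,
$$\Big|\sum_{i\in S}c_i\nabla f_i(x)\Big|\ge\gamma|c|\quad\text{whenever}\quad\sum_{i\in S}c_i=0.$$
We write $\mathcal F$ for the class of these families.

For $r=0$ the condition is empty. For $r=1$ it says that the gradient jumps across every transition. For $r=d$ it is the nondegeneracy behind the Gibbs phase rule, as in [13]. By Sard's theorem and compactness, adding almost any constants to infinitely differentiable energies makes them $d$-transversal for some $\gamma>0$. Even then, $d+2$ phases may nearly coexist, so the class contains arbitrarily small phases.

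### 2.3. Number of Queries

Fix $d\ge2$, $k$, $s$, $r$ and $\gamma$. The search knows these parameters, and all constants may depend on them. There is a constant $\theta>0$ such that the following hold for all sufficiently small $t$.

**Theorem 2.2 (Discovery).** *For $\eta=\theta t$, a deterministic search discovers every phase of advantage greater than $t$, for every $f\in\mathcal F$. It uses $O(t^{-(d-r)/2})$ queries if $r<d$, and $O(\log(1/t))$ queries if $r=d$.*

**Theorem 2.3 (Mapping).** *For $\eta=\theta t$, a deterministic search produces a map of $\Omega$ with error at most $t$, for every $f\in\mathcal F$. It uses $O(t^{-(d-1)/s}+t^{-(d-r)/2})$ queries.*

Both searches issue their queries in $O(\log^2(1/t))$ parallel batches.

**Theorem 2.4 (Optimality).** *Suppose that $k\ge r+2$ and that $\gamma$ is at most a positive constant depending on $d$. Then both orders are optimal, even for randomized searches that receive exact answers and succeed with probability $2/3$. If $k\ge d+2$, a non-adaptive search needs at least a constant times $t^{-d}$ queries for either task.*

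### 2.4. Outline of the Search

A family in $\mathcal F$ is *consistent* if it permits every answer received so far. The true family is always consistent. An error bound is *certified* if it holds for every consistent family.

For $r=0$, we cover each cell of a mesh of size about $\sqrt t$ by convex hulls of equally labeled queries. A cell is refined further only if it contains a pair of labels that is locally rare. For $r\ge1$, we repeatedly halve the certified error as follows.

1. Choose any consistent family and find the places where $r+1$ of its phases nearly coexist.
2. Cover those places by a bounded number of $(d-r)$-dimensional slices, and run the $r=0$ search on each.
3. If a full map is wanted, locate the remaining boundaries by interpolation.

Refining around rare labels, and around points where several labels meet, are ideas from the scoring function of [2].

## 3. Mathematical Analysis

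### 3.1. Covering by Convex Hulls

Our first tool makes no assumption about the labeling. Let $H_i$ be the convex hull of the queries that have returned label $i$. These hulls may overlap. The proof combines the center-of-gravity method [14] with an argument of nerve-theorem type.

**Theorem 3.1.** *Let $d\ge1$ and $0<\varepsilon\le1$. Suppose that queries in $\Omega$ are answered arbitrarily with at most $k$ different labels. A deterministic search brings every point of $\Omega$ within $\varepsilon$ of some $H_i$ using $O_d(k^{d+1}\log(2/\varepsilon))$ queries.*

*Proof.* Let $U_i$ be the closed $\varepsilon$-neighborhood of $H_i$. A *test* $(S,F)$ consists of a nonempty face $F$ of $\Omega$, possibly $\Omega$ itself, and a set $S$ of labels already seen, with $1\le|S|\le\dim F+1$. At most $3^dk^{d+1}$ tests ever arise. A test is *separated* if $F\cap\bigcap_{i\in S}U_i=\emptyset$.

Let $W(S,F)$ be the polytope of tuples $(\varphi_i)_{i\in S}$ of affine functions, with coefficients in $[-2d,2d]$, such that
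$$\varphi_i\le0\text{ on }H_i,\qquad\sum_{i\in S}\varphi_i\ge0\text{ on }F.$$
This polytope can only shrink as queries are added.

First we bound its volume from below when the test is separated. The compact convex set $\{(y-z_i)_{i\in S}:y\in F,\ z_i\in H_i\}$ then misses the product of the balls $B(0,\varepsilon)$. So there are vectors $a_i$ with $\sum|a_i|=1$ and $\sum a_i\cdot(y-z_i)>\varepsilon$ on this set. Put
$$\varphi_i(x)=a_i\cdot x-\max_{z\in H_i}a_i\cdot z-\frac{\varepsilon}{2|S|}.$$
Then $\varphi_i\le-\varepsilon/(2|S|)$ on $H_i$, and $\sum\varphi_i\ge\varepsilon/2$ on $F$. Changing each coefficient by at most $\varepsilon/(2(d+1)^2)$ keeps the tuple in $W(S,F)$. Hence $W(S,F)$ contains a cube of side $\varepsilon/(d+1)^2$, in dimension at most $(d+1)^2$.

For each separated test let $(\bar\varphi_i^{S,F})_{i\in S}$ be the centroid of $W(S,F)$. For each label seen, define the relatively open set
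$$G_i=\{x\in\Omega:\bar\varphi_i^{S,F}(x)<0\text{ for every separated test with }i\in S\}.$$

We claim that if the $G_i$ cover $\Omega$, then so do the $U_i$. Triangulate $\Omega$ so finely that each simplex lies in a single $G_i$. For a node $v$, let $F$ be the smallest face containing it, and let $I=\{i:v\in G_i\}$. No test $(S,F)$ with $S\subseteq I$ is separated, since $\sum_{i\in S}\bar\varphi_i^{S,F}(v)$ would be both negative and nonnegative. Helly's theorem in $F$ therefore gives a point
$$p(v)\in F\cap\bigcap_{i\in I}U_i.$$
Extend $p$ linearly over the triangulation. A simplex in $G_i$ is sent into the convex set $U_i$, and each face of $\Omega$ is sent into itself. The Poincaré–Miranda theorem [15], applied to $p(x)-y$, shows that every $y\in\Omega$ is a value of $p$. This proves the claim.

While the $U_i$ fail to cover $\Omega$, we query a point $x$ outside all the $G_i$. At most $k$ answers are new labels. Any other answer $i$ belongs to a separated test with $\bar\varphi_i^{S,F}(x)\ge0$. The new constraint $\varphi_i(x)\le0$ confines $W(S,F)$ to a half-space whose boundary passes through its old centroid. By Grünbaum's theorem [16], such a half-space holds at most a fraction $1-1/e$ of the volume. In view of the volume bound, this happens $O_d(\log(2/\varepsilon))$ times for each test. ∎

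### 3.2. Searching without Transversality

Applying Theorem 3.1 to every cell of a mesh at full precision would lose a logarithm. We avoid this because a large jump in gradient confines a pair of labels to a thin set of cells.

**Theorem 3.2.** *Let $d\ge1$, $r=0$, $s=2$, $0<t\le1$ and $\eta\le t/4$. With $O(t^{-d/2})$ queries in $O(\log(2/t))$ batches, a deterministic search produces a map of $\Omega$ with certified error at most $t$. The map uses only labels that have been seen.*

*Proof.* Divide $\Omega$ into cubical cells of side $h=2^{1-J}$, where
$$\frac{t}{288d}<h^2\le\frac{t}{72d}.$$
Let $Q^+$ be the cube of side $3h$ concentric with the cell $Q$. To *resolve $Q$ at level $m$* is to run Theorem 3.1 on $Q^+$, after rescaling, to distance $\rho_m=2^{-m}h/20$. This costs $O(m+1)$ queries. Let $\Lambda(Q)$ be the set of labels returned in all runs for $Q$.

For $1\le m\le J$, an *$m$-block* is a cube of side $2^mh$ in the dyadic subdivision of $\Omega$. A pair of labels is *rare* in an $m$-block if it lies in $\Lambda(Q)$ for at most $(16d+1)2^{m(d-1)}$ cells $Q$ of the block. The *demand* of $Q$ is the largest $m$ for which some pair in $\Lambda(Q)$ is rare in the $m$-block containing $Q$. It is 0 if there is no such $m$.

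First resolve every cell at level 0. In each later pass, every cell whose demand exceeds its current level is resolved at its demand. Stop when there is no such cell.

*Cost.* A cell is resolved at most once at each level. Fix a pair and an $m$-block, and consider the last pass in which that pair causes a level-$m$ run in the block. The pair is rare at the start of that pass, and it already lies in $\Lambda(Q)$ for every cell where it causes such a run. Hence the number of level-$m$ runs is at most
$$k^2(16d+1)2^{m(d-1)}2^{(J-m)d}=O(2^{-m}2^{Jd}).$$
Since $\sum(m+1)2^{-m}$ converges, the total cost is $O(2^{Jd})=O(t^{-d/2})$. A cell's demand can rise only when that cell acquires a new label. So there are at most $k+1$ passes, each of $O(J)$ batches.

*Gradients.* Fix a consistent family, and let $Q$ finish at level $m$. We claim that
$$|\nabla(f_i-f_j)|\le72d\,2^mh\quad\text{on }Q^+,\qquad i,j\in\Lambda(Q).\tag{3}$$
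This is immediate if $m=J$. Otherwise let $g=f_i-f_j$, and suppose that $G=|\nabla g(y)|>72d\,2^mh$ at some $y\in Q^+$.

Take the $(m+1)$-block containing $Q$ and enlarge it by $h$ on each side. On this cube $\nabla g$ varies by at most $8\sqrt d\,2^mh\le G/(2\sqrt d)$. Thus $|\nabla g|\le2G$ there, and one partial derivative has constant sign and magnitude at least $G/(2\sqrt d)$.

Suppose that a cell $Q'$ of the block has $i,j\in\Lambda(Q')$. Then $Q'^+$ contains a point with $g\le\eta$ and a point with $g\ge-\eta$. Since $\eta<72dh^2\le Gh$, at the center of $Q'$ we have
$$|g|\le\eta+3\sqrt d\,Gh\le4\sqrt d\,Gh.$$
Along a column of cells in the distinguished coordinate direction, $g$ changes monotonically by at least $Gh/(2\sqrt d)$ between centers. Each column therefore holds at most $16d+1$ such cells. The pair is rare in the block, so the demand of $Q$ exceeds $m$. This contradiction proves (3).

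*Error.* Use the hulls from the last run for $Q$, and write $\rho=\rho_m$. A point $y\in H_j$ is a convex combination of queries labeled $j$. Averaging (2) over these queries gives, for every label $l$,
$$f_j(y)-f_l(y)\le\eta+9dh^2\le3t/8.\tag{4}$$
Give $x\in Q$ a label $i$ for which some $y_0\in H_i$ lies within $\rho$ of $x$. Fix any $l$ and put $g=f_i-f_l$. Move a distance $\rho$ from $x$ in the direction of $\nabla g(x)$, or in any direction if this gradient vanishes. The new point lies in $Q^+$, so it is within $\rho$ of a point $y$ of some $H_j$. Then $\nabla g(x)\cdot(y-x)\ge0$, $|y-x|\le2\rho$ and $|y-y_0|\le3\rho$. By (2), (3) and (4),
$$g(x)\le(f_i-f_j)(y)+(f_j-f_l)(y)+4\rho^2\le\tfrac{3t}8+216d\,2^mh\rho+\tfrac{3t}8+4\rho^2.$$
The terms containing $\rho$ sum to at most $11dh^2<t/4$. ∎

This proves Theorems 2.2 and 2.3 for $r=0$, because a map of error $t$ must use every label of advantage greater than $t$.

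### 3.3. Junctions

From now on $r\ge1$. Put
$$A=1+6/\gamma,\qquad K=A^4,\qquad T(f,u)=\{x\in\tfrac32\Omega:|S_f(x,u)|\ge r+1\}.$$
We choose $\theta\le1/32$ sufficiently small, and then a sufficiently small $\tau_0\le\theta$. Below, $\tau\le\tau_0$ and $u\le K\tau_0$. Constants in error estimates do not depend on $\theta$ or $\tau_0$, although constants in query counts may.

**Lemma 3.3.** *Let $f\in\mathcal F$, $S\subseteq S_f(x,\gamma)$, $|S|\le r+1$ and $w\in\mathbb R^S$. There is a vector $v$ with $|v|\le|w|/\gamma$ and $\nabla(f_i-f_j)(x)\cdot v=w_i-w_j$ for all $i,j\in S$.*

*Proof.* On vectors of sum zero, the linear map $c\mapsto\sum c_i\nabla f_i(x)$ has all singular values at least $\gamma$. Its adjoint has a right inverse of norm at most $1/\gamma$. Apply this right inverse to the projection of $w$ onto the vectors of sum zero. ∎

The next lemma says that a phase cannot hide among only $r$ others.

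**Lemma 3.4.** *Let $x\in\frac32\Omega$. Suppose that a map on $B(x,3u/\gamma)$ has error at most $u$ for $f\in\mathcal F$, and let $V$ be its set of values. Then $V\subseteq S_f(x,Au)$. If $|V|\le r$, then also $S_f(x,u)\subseteq V$.*

*Proof.* The first statement is (1). Suppose that $|V|\le r$ and $l\in S_f(x,u)\setminus V$. Apply Lemma 3.3 to $V\cup\{l\}$, with $w_l=-3u$ and all other entries zero. The point $x+v$ lies in the ball. For every $i\in V$, (2) gives
$$(f_l-f_i)(x+v)\le u-3u+9u^2/\gamma^2<-u.$$
So the map has error greater than $u$ at $x+v$, a contradiction. ∎

**Lemma 3.5.** *Let $f\in\mathcal F$ and $|S|=q+1$, with $1\le q\le r$. The set $\{x\in\frac32\Omega:S\subseteq S_f(x,u)\}$ is covered by $O(1)$ sets*
$$\Xi\big([-u,u]^q\times[-1,1]^{d-q}\big).$$
*Each chart $\Xi:[-u,u]^q\times[-2,2]^{d-q}\to2\Omega$ has first and second derivatives $O(1)$.*

*Proof.* Let $z$ belong to the set and fix $i_0\in S$. The gradients at $z$ of the $q$ functions $f_i-f_{i_0}$, $i\in S\setminus\{i_0\}$, form a matrix with least singular value at least $\gamma$. Adjoin $d-q$ orthonormal affine coordinates that vanish at $z$ and are orthogonal to these gradients. The resulting map $\Theta$ has bounded first and second derivatives, and $D\Theta(z)$ has a bounded inverse.

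The inverse function theorem gives constants $\sigma,\sigma'>0$, independent of $f$ and $z$, with two properties. First, $\Theta$ has a local inverse on $\Theta(z)+[-3\sigma,3\sigma]^d$, with values in $2\Omega$ and bounded first and second derivatives. Second, the image of $\Theta(z)+[-\sigma,\sigma]^d$ under this inverse contains $B(z,\sigma')$.

Since $u\le\sigma$, we may put $\Xi(b,y)=\Theta^{-1}(b,\sigma y)$. This chart covers the part of the set in $B(z,\sigma')$. Let $z$ range over a maximal $\sigma'$-separated subset. ∎

**Lemma 3.6.** *Let $\hat f\in\mathcal F$ be known, and let $\eta\le\tau/32$. With $O(\tau^{-(d-r)/2})$ queries in $O(\log(1/\tau))$ batches, we obtain a map on $T(\hat f,K\tau)$ with certified error at most $\tau/4$. It uses only labels that have been seen.*

*Proof.* Apply Lemma 3.5 to $\hat f$ and each set of $r+1$ labels, with $u=K\tau$. For each chart, let $b$ range over a $c\tau$-net of $[-K\tau,K\tau]^r$, where $c$ is a small constant. There are $O(1)$ choices in all.

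For any $f\in\mathcal F$, the functions $y\mapsto f_i(\Xi(b,y))$ have first and second derivatives bounded by one constant. After dividing by that constant, Theorem 3.2 in dimension $d-r$ labels the slice $\Xi(\{b\}\times[-1,1]^{d-r})$ with certified error at most $\tau/8$. If $r=d$, the slice is a point and one query suffices.

Give $\Xi(b',y)$ the label of $\Xi(b,y)$, where $b$ is a net point nearest to $b'$. By (1), this adds $O(c\tau)\le\tau/8$ to the error. ∎

### 3.4. Discovery

*Proof of Theorem 2.2.* Let $\tau_1$ be the largest number of the form $2^nt$ that does not exceed $\tau_0$. The search has stages $\tau=\tau_1,\tau_1/2,\dots,2t$. At stage $\tau$ it holds a map $\mu_\tau$ of labels already seen, with the following property.

> $(\ast)$ The map has certified error at most $\tau/2$. Its domain contains $B(x,3\tau/\gamma)$ whenever $x\in\frac54\Omega\cap T(f,\tau)$ for some consistent $f$.

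To start, query a $(\tau_1/8)$-net of $\frac32\Omega$ and give each point the label of a nearest query. This takes $O(1)$ queries.

Given $\mu_\tau$, choose a consistent $\hat f$, and let $\mu_{\tau/2}$ be the map of Lemma 3.6. To verify $(\ast)$, take a consistent $f$ and $x\in\frac54\Omega\cap T(f,\tau/2)$. Since $|S_f(x,\tau)|\ge r+1$, Lemma 3.4 shows that $\mu_\tau$ takes at least $r+1$ values on $B(x,3\tau/\gamma)$. Applied to $\hat f$, the same lemma gives $|S_{\hat f}(x,A\tau)|\ge r+1$. By (1), the ball $B(x,3\tau/(2\gamma))$ lies in $T(\hat f,K\tau)$, as required.

Summing the costs in Lemma 3.6 over the stages gives the stated numbers of queries and batches.

It remains to show that nothing is missed. Let $f$ be the true family and $L$ the final set of labels seen. Suppose that an unseen phase has advantage greater than $t$, attained at $x_0\in\Omega$. Define
$$\Delta(x)=\min_{i\in L}f_i(x)-\min_{j\notin L}f_j(x).$$
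Then $\Delta(x_0)>t$. Any map with values in $L$ has error at least $\Delta(x)$ at $x$. In particular, $\Delta\le\tau_1/2$ on $\frac32\Omega$.

As in Ekeland's principle [17], let $x^*$ maximize $\Delta(x)-\frac\gamma2|x-x_0|$ over $\frac54\Omega$, and put $u=\Delta(x^*)$. Then $t<u\le\tau_1/2$ and $|x^*-x_0|\le2u/\gamma<1/4$, so $x^*$ is an interior point.

Let $V$ be the set of labels attaining the first minimum at $x^*$, and let $l$ attain the second. Then $V\cup\{l\}\subseteq S_f(x^*,u)$. If $|V|\le r$, Lemma 3.3 gives a vector $v$ with $|v|\le1/\gamma$ along which every $f_i-f_l$, $i\in V$, increases at rate 1. Along $v$, the function $\Delta$ increases at rate at least 1 and the penalty at rate at most $1/2$. This contradicts maximality.

Hence $|V|\ge r+1$, and $x^*\in T(f,u)$. At the stage with $\tau/2<u\le\tau$, property $(\ast)$ gives $\Delta(x^*)\le\tau/2<u$, a contradiction. ∎

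### 3.5. Mapping

*Proof of Theorem 2.3.* Let $\Omega_\tau=(1+2K\tau)\Omega$. For $\tau=\tau_1,\tau_1/2,\dots,t$ we construct a map of $\Omega_\tau$ with certified error at most $\tau$. The first map comes from a net, as above.

To pass from $\tau$ to $\tau/2$, choose a consistent $\hat f$ and label $T=T(\hat f,K\tau)$ by Lemma 3.6. It remains to label $E=\Omega_{\tau/2}\setminus T$.

*Comparing families.* Let $x\in E$ and $\tau\le u\le A^3\tau$. The ball $B(x,3u/\gamma)$ lies in $\Omega_\tau$. By Lemma 3.4 for $\hat f$, the old map takes its values on this ball in $S_{\hat f}(x,K\tau)$, which has at most $r$ elements. Applying the lemma to any $f,\tilde f$ that were consistent at the start of the stage, we obtain
$$|S_f(x,u)|\le r,\qquad S_f(x,u)\subseteq S_{\tilde f}(x,Au).\tag{5}$$

*The queries.* Put $\delta=\theta\tau$ and $h=\delta^{1/s}$. Note that $\eta\le\delta$ and $\tau^2\le\delta$, and that $A\tau\le h$ for small $\tau_0$. For each pair $i\ne l$, let
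$$Z_{il}=\{x\in E:i,l\in S_{\hat f}(x,A\tau)\}.$$
Divide space into cubes of side $h$. By Lemma 3.5 with $q=1$, the set $Z_{il}$ meets $O(h^{-(d-1)})$ of them.

In each such cube $Q$, choose $O(1)$ *anchors* $z_a\in Z_{il}\cap Q$ so that every polynomial $P$ of degree less than $s$ satisfies
$$\sup_{Z_{il}\cap Q}|P|\le O(1)\max_a|P(z_a)|.\tag{6}$$
This is the classical choice of Fekete points. Take a basis $P_1,\dots,P_n$ for the restrictions of these polynomials to $Z_{il}\cap Q$. Choose $z_1,\dots,z_n$ so that $|\det(P_b(z_a))|$ is at least half its supremum. Cramer's rule then gives (6) with constant $2n$.

Around each anchor $z$, query a $\delta$-net of $B(z,A^3\tau)$. This takes $O(\tau^{-(d-1)/s})$ queries in one batch. Finally, choose any $\tilde f$ consistent with all answers, and give each point of $E$ a label that minimizes $\tilde f$.

*Agreement at an anchor.* Let $f$ be any family consistent with all answers, and let $z$ be an anchor for $Z_{il}$. Put $g=f_i-f_l$ and $\tilde g=\tilde f_i-\tilde f_l$. By (5), the labels $i,l$ lie in both $S_f(z,A^2\tau)$ and $S_{\tilde f}(z,A^2\tau)$. So $\nabla g(z)$ and $\nabla\tilde g(z)$ have norm at least $\gamma$. Define
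$$\lambda(p)=\frac{g(z)+\nabla g(z)\cdot(p-z)}{|\nabla g(z)|},$$
and define $\tilde\lambda$ in the same way from $\tilde g$. We claim that
$$|\nabla\lambda-\nabla\tilde\lambda|=O(\theta),\qquad|\lambda(z)-\tilde\lambda(z)|=O(\delta).\tag{7}$$

We first find a nearby ball where only $i$ and $l$ can be returned. By (5), the set $S=S_f(z,A^3\tau)$ has at most $r$ elements. Apply Lemma 3.3 to $S$, with
$$w_j=\min_a f_a(z)-f_j(z)-3\tau\quad\text{for }j\in\{i,l\}$$
and all other entries zero. The point $y=z+v$ satisfies $|v|\le2A^2\tau/\gamma$ and $g(y)=O(\tau^2)$.

For $j\in S\setminus\{i,l\}$, (2) gives $f_j(y)-f_i(y)\ge3\tau-O(\tau^2)$. For $j\notin S$,
$$f_j(y)-f_i(y)\ge A^3\tau-A^2\tau-4A^2\tau/\gamma\ge3\tau.$$
Hence every answer in $B(y,\tau/2)\subseteq B(z,A^3\tau)$ is $i$ or $l$.

At a net point of this ball where $g>\eta$, the answer is $l$, and so $\tilde g\ge-\eta$. The symmetric statement holds where $g<-\eta$. By (2), there is therefore a constant $C$ such that, at these net points,
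$$\lambda>C\delta\ \Rightarrow\ \tilde\lambda\ge-C\delta,\qquad\lambda<-C\delta\ \Rightarrow\ \tilde\lambda\le C\delta.\tag{8}$$

Write $\nu=\nabla\lambda$, a unit vector. Since $\lambda(y)=O(\delta)$, the set $\{\lambda=0\}\cap B(y,\tau/4)$ contains a $(d-1)$-dimensional disc of radius $\tau/8$. Let $y_0$ be its center. For $p$ in the disc, apply (8) to net points nearest to $p\pm(C+2)\delta\nu$. This gives $\tilde\lambda(p)=O(\delta)$.

The component of the unit vector $\nabla\tilde\lambda$ orthogonal to $\nu$ is thus $O(\theta)$, and $\nabla\tilde\lambda=\pm\nu+O(\theta)$. The minus sign would violate (8) at a net point nearest to $y_0+\tau\nu/8$. Finally, $\lambda-\tilde\lambda$ is $O(\delta)$ at $y_0$, and $|y_0-z|=O(\tau)$. This proves (7).

*Agreement between anchors.* Let $x\in E$ receive label $i$, and suppose that a different label $l$ minimizes $f$ at $x$. By (5), $x\in Z_{il}$. We know that $\tilde g(x)\le0$, and we must show that $g(x)\le\tau/2$.

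Let $Q$ be the cube containing $x$, let $z_1$ be one of its anchors, and let $e$ be the unit vector along $\nabla\tilde g(z_1)$. By (7) and the bound on second derivatives, both $\partial_eg$ and $\partial_e\tilde g$ are at least $\gamma/4$ on $B(z_1,\gamma/8)$.

On $Q$ we have $\tilde g=O(h)$. For $p\in Q$, the line $p+\mathbb Re$ therefore meets $\{\tilde g=0\}$ at exactly one point $\pi(p)$ of that ball, and $|\pi(p)-p|=O(|\tilde g(p)|)$. By the implicit function theorem, $\Psi=g\circ\pi$ has derivatives $O(1)$ up to order $s$ on $Q$.

At any anchor $z$ of $Q$, we have $|\pi(z)-z|=O(\tau)$. With $\lambda,\tilde\lambda$ formed at $z$, (2) gives $\tilde\lambda(\pi(z))=O(\tau^2)$. Then (7) gives $\lambda(\pi(z))=O(\delta)$, and hence $\Psi(z)=O(\delta)$.

On $Q$, the function $\Psi$ differs by $O(h^s)=O(\delta)$ from a polynomial of degree less than $s$. So (6) yields $\Psi(x)=O(\delta)$. Since $\tilde g(x)\le0$, the point $\pi(x)$ is reached from $x$ by moving a nonnegative distance along $e$. Therefore
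$$g(x)\le\Psi(x)=O(\theta\tau)\le\tau/2.$$

The stage costs $O(\tau^{-(d-1)/s}+\tau^{-(d-r)/2})$ queries. Since $d\ge2$, the sum over stages is dominated, up to a constant, by the last. ∎

Reference [2] judges a search by its errors in the areas of the phases. These are controlled as well.

**Corollary 3.7.** *If $r\ge1$, the map of Theorem 2.3 gives an exactly minimizing label outside a set of volume $O(t)$.*

*Proof.* At any other point, $|S_f(x,t)|\ge2$. Apply Lemma 3.5 with $q=1$. ∎

## 4. Worst-Case Examples

The following three examples prove Theorem 2.4. Let $N$ be the number of queries. Unused labels have constant energy 10 and are never returned. Answers are exact, with ties broken in a fixed order.

### 4.1. A Phase Hidden among $r+1$ Neighbors

Let $r<d$, and write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$. Let $v_0,\dots,v_r$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^r$. If $r=0$, take $v_0=0$. The *baseline* family has $f_a=v_a\cdot x'$ for $0\le a\le r$, and a further label with $f_*=10$. For $z\in[-1,1]^{d-r}$, a second family replaces $f_*$ by
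$$f_*(x)=\frac{|x''-z|^2}{6\sqrt d}-2t.$$
Any $r+1$ of the points $v_0,\dots,v_r,0$ are affinely independent. So all these families belong to $\mathcal F$ when $\gamma$ is small in terms of $d$.

The new phase has advantage $2t$ at $(0,z)$. Since $\min_af_a\le0$, the answers agree with the baseline outside the set $|x''-z|^2\le12\sqrt d\,t$. We can choose $M\ge c\,t^{-(d-r)/2}$ values of $z$ for which these sets are disjoint.

If $N\le M/4$, one of the sets is queried with probability at most $1/4$ in the baseline run. For that $z$, the phase is discovered with probability at most $1/4$. A mapping search that is correct on the baseline with probability $2/3$ assigns label $*$ to $(0,z)$ with probability at most $1/3+1/4<2/3$. Both tasks therefore need $N>M/4$.

The example is quadratic, so additional smoothness cannot remove this cost.

### 4.2. A Phase Hidden at a Point

Let $k\ge d+2$, and take the unit vertices $v_0,\dots,v_d$ of a centered regular simplex in $\mathbb R^d$. For $z\in\Omega$, put
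$$f_a=v_a\cdot(x-z),\qquad f_*=-2t.$$
These families are $d$-transversal for small $\gamma$, so they lie in the class for every $r$. The phase $*$ has advantage $2t$. Because $\min_af_a\le-|x-z|/d$, it is returned only in $B(z,2dt)$. Choose $M\ge c\,t^{-d}$ values of $z$ for which these balls are disjoint.

Over all possible answers, a deterministic search can query at most $k^N$ different points. It therefore discovers $*$ for at most $k^N$ of these values. Averaging over the random choices of a randomized search gives $k^N\ge2M/3$. This is the logarithmic lower bound for $r=d$.

A non-adaptive search with $N\le M/4$ queries some ball with probability at most $1/4$. Compare the corresponding family with the one having the same $z$ and $f_*=10$. The argument of Section 4.1 shows that the search fails at both tasks.

### 4.3. A Wavy Boundary

The last example is the usual bump construction [6, 7]. Fix a smooth $\chi$ supported in the open unit ball of $\mathbb R^{d-1}$, with $\chi(0)=1$. Let $h=Ct^{1/s}$, and choose $M\ge c\,t^{-(d-1)/s}$ points $z_a\in[-1,1]^{d-1}$ at mutual distances at least $2h$. Writing $x=(x',x_d)$, for signs $\sigma_a=\pm1$ put
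$$f_1=0,\qquad f_2=\frac{x_d}2+2t\sum_a\sigma_a\,\chi\Big(\frac{x'-z_a}h\Big).$$
For large $C$ and $\gamma\le1/3$, these families belong to $\mathcal F$ for every $r$.

A map with error at most $t$ reveals $\sigma_a$ through its label at $(z_a,0)$. Each answer is one bit, so a deterministic search succeeds for at most $2^N$ sign patterns. Averaging gives $2^N\ge\frac23\,2^M$, and hence $N\ge M-1$. Together with Section 4.1, this gives the lower bound for mapping and completes the proof of Theorem 2.4. ∎

## 5. Conclusions

We have determined, up to constants, the number of label queries needed to discover and to map the phases of smooth free energies. Smoothness sets the cost of following the boundaries. Transversality sets the cost of excluding hidden phases, and each additional neighbor required at a hiding place saves a factor $t^{-1/2}$, until only a logarithm remains. This gives a quantitative form to the observation in [2] that islands are the hardest phases to find. The searches also stop with a guarantee that holds for every diagram in the class.

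We have counted queries and batches only. For $r\ge1$ the searches must select a consistent family, and we have not bounded the computation that this requires. We have also not optimized the number of batches or the dependence on $k$ and $\gamma$. A natural next step is to fit the consistent family with splines and to test the method on simulated self-assembly.
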